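# AN INTEGRAL TEST FOR ARBITRARY ENVELOPES OF RANDOM DISTRIBUTION FUNCTIONS, LÉVY PROCESSES AND RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Lévy process (near $0$ or $\infty$), a real random walk, or the distribution function of a species sampling prior with given weights and uniform base measure (near $0$). We give an integral test which decides, for every Borel function $h$, whether $X_t>h(t)$ infinitely often. No moment, regular variation, convexity or monotonicity condition is imposed. We also determine which infinite sequences of weights with sum one admit a sharp nondecreasing upper envelope. Those of the Dirichlet process almost surely do not.

## 1. Introduction.

Let $\alpha_0$ be a continuous distribution function with $0<\alpha_0<1$. A species sampling prior (Pitman, 1996) places weights $w_1,w_2,\ldots$ at independent draws from $\alpha_0$, chosen independently of the weights, and spreads the remaining mass according to $\alpha_0$. Its distribution function can be written $F(x)=X_{\alpha_0(x)}$, where

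$$X_t=\sum_i w_i1\{U_i\le t\}+\Big(1-\sum_i w_i\Big)t \tag{1}$$

and the $U_i$ are independent and uniform on $(0,1)$. The left tail of $F$ is thus governed by $X_t$ as $t\to0$. The right tail is symmetric.

For the Dirichlet process of Ferguson (1973), Doss and Sellke (1982) asked for functions $h$ and constants $c$ with $\limsup X_t/h(t)=c$. Using Fristedt (1967), they showed that for convex increasing $h$ the constant is $0$ or $\infty$ according as $\int_0\log h(t)\,dt$ converges or diverges. They noted that this excludes sharp upper envelopes only among convex functions. The extension to normalized random measures by Li, Lin and Dunson (2019) also assumes convexity.

The general question is to decide, for a given process and a given function, whether $X_t>h(t)$ infinitely often (i.o.). The classical integral tests restrict the process, the function, or both. Kolmogorov's test (Petrovsky, 1935; Erdős, 1942; Feller, 1946a) concerns Gaussian fluctuations. The tests of Feller (1946b) and Fristedt (1967) concern crossings caused by one large jump. Breiman (1968) and Pruitt (1991) treat lower functions of subordinators, and Kallenberg (1974) treats exchangeable increments. The tests of Spitzer (1956) and Rogozin (1968) hold for every random walk or Lévy process, but for linear $h$.

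Two other kinds of result are available. General laws of the iterated logarithm study the value of $\limsup X_t/h(t)$, which leaves the crossing question open when that value is $1$; see Klass (1976), Martikainen and Petrov (1977), Pruitt (1981), Einmahl and Li (2005) and Savov (2009). Criteria of Wiener type allow arbitrary sets, but are stated through capacities, each defined by a variational problem; see Evans and Gariepy (1982) and Benjamini, Pemantle and Peres (1995).

Our main result is that for every process (1) with given weights, every real Lévy process and every real random walk, and for every Borel function $h$,

$$P\{X_t>h(t)\ \text{i.o.}\}=0\ \text{ or }\ 1\quad\text{according as}\quad \int E[K_t;\,X_t>g(t)]\,\frac{dt}{t}<\infty\ \text{ or }\ =\infty. \tag{2}$$

Here $g$ is a minorant of $h$ formed from the medians of $X$. The weight $K_t$ is, roughly, the largest number of equal pieces into which $[0,t]$ can be cut so that a sign test still finds the increments too high. We know of no earlier integral test that is free of conditions on both the distribution and the boundary.

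One may think of $t/K_t$ as the duration of a visit above the boundary, in the spirit of the clumping heuristic of Aldous (1989). For Brownian motion at height $z\sqrt t$ with $z\ge 1$, the mean weight has order $z^2$, and (2) becomes Kolmogorov's test. A further consequence is a distribution-free law of the iterated logarithm. If each $X_t$ has a continuous distribution function $G_t$, then

$$\limsup\frac{-\log\{1-G_t(X_t)\}}{\log|\log t|}=1\quad\text{a.s.} \tag{3}$$

Section 2 proves (2). Section 3 estimates the weight. Section 4 returns to sharp envelopes.

## 2. A test for upper and lower envelopes.

Say that $X$ has *exchangeable increments* if its law is unchanged when the pieces of its path over finitely many disjoint intervals of equal length are permuted. Say that its increments are *negatively associated* if bounded increasing functions of the increments over two disjoint subfamilies of a finite family of disjoint intervals always have nonpositive covariance. We take $X_0=0$ and treat three cases together.

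- **(A)** $X$ is a right continuous real process on $[0,1]$ with exchangeable, negatively associated increments, and $t\to0$.
- **(B)** $X$ is a real Lévy process, and $t\to\infty$.
- **(C)** $X$ is a real random walk, and $t\to\infty$. Here all times are integers and $dt$ is counting measure.

Lévy processes near $0$ fall under (A). So do the process (1) with given weights and its negative. Indeed, the indicators of a single multinomial trial are negatively associated, and this property passes to independent sums, to limits, and to a common change of sign (Joag-Dev and Proschan, 1983). Replacing $(X,h)$ by $(-X,-h)$ therefore turns the test into one for lower envelopes.

Let $m(u)$ be the smallest median of $X_u$. For a real Borel function $h$, put

$$g(t)=\inf_{t\le s<2t}\{h(s)-m(s-t)\},\qquad A_t=\{X_t>g(t)\},\qquad p(t)=P(A_t).$$

Then $g\le h$. The function $g$ is Lebesgue measurable because the sets $\{g<x\}$ are analytic.

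A *mesh* is a number $\tau=2^i$ with $i$ an integer, and with $i\ge0$ in (C). Put

$$q(\tau)=\min\{x: P(X_\tau\le x)\ge 0.1\}.$$

An increment over an interval of length $\tau$ is *low* if it is at most $q(\tau)$. The *frequency* of a family of such intervals is the proportion of them with low increments. A mesh $\tau\le t$ is *deficient at $t$* if the first $j=\lfloor t/\tau\rfloor$ intervals $(0,\tau],\ldots,((j-1)\tau,j\tau]$ have frequency less than $0.05$. Define

$$K_t=\max\big(\{1\}\cup\{\lfloor t/\tau\rfloor:\ \tau\text{ is deficient at }t\}\big).$$

**THEOREM 1.** *In each of the cases* (A), (B), (C), *the test* (2) *holds for every real Borel function $h$. The integral is taken near $0$ in* (A) *and near $\infty$ in* (B) *and* (C).

Theorem 1 will follow from an estimate on finite intervals. Write

$$\mathcal C[a,b)=\{X_t>h(t)\text{ for some }t\in[a,b)\},\qquad I[a,b)=\int_{[a,b)}E[K_t;A_t]\,\frac{dt}t .$$

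Put $\eta_\tau=\tau$ in (A), and $\eta_\tau=0$ in (B) and (C). In Sections 2 and 3, $c$ and $C$ denote positive absolute constants whose values may change.

**THEOREM 2.** *Let $T$ be a power of $2$, with $T\le2^{-12}$ in* (A) *and $T\ge8$ in* (C). *Then*

$$P(\mathcal C[T,2T))\le C\,I[T/2,2T)+C\sqrt{\eta_T}, \tag{4}$$

$$I[T,2T)\le C\,P(\mathcal C[T,4T))+C\sqrt{\eta_T}. \tag{5}$$

The crossing events depend on a fixed countable set of times. To see this, choose for each rational $x$ a countable subset of $\{h<x\}$ such that every point of $\{h<x\}$ belongs to it or is a limit of its points from the right. By right continuity, a crossing in $[a,b)$ implies a crossing at one of the chosen times in $[a,b)$.

We use two forms of the inequality of Hoeffding (1963). The mean of $n$ indicators falls below its expectation by $a$ with probability at most $e^{-2na^2}$, and likewise above. This holds for sampling without replacement. It also holds for negatively associated indicators, whose exponential moments are bounded by those of independent ones.

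In particular, $\tau$ is deficient at $t$ with probability at most $e^{-j/200}$, where $j=\lfloor t/\tau\rfloor$. The values of $j$ at least double when the mesh is halved. Hence

$$P(K_t\ge k)\le Ce^{-ck},\qquad K_t\le 1+\sum_{\tau\le t}\lfloor t/\tau\rfloor1\{\tau\text{ is deficient at }t\}\le3K_t. \tag{6}$$

**LEMMA 1.** *Let an event $A$ be invariant under permutations of the pieces of the path over a finite family of disjoint intervals of length $\tau$. Take two subfamilies, each with at least $n$ members. The probability that $A$ occurs and their frequencies differ by at least $0.01$ is at most $4e^{-cn}P(A)$.*

PROOF. Apply an independent uniform permutation to the pieces. Given the original path, each subfamily is a sample without replacement. Its frequency differs from that of the whole family by $0.005$ or more with probability at most $2e^{-cn}$. The permutation does not affect $A$. ∎

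The next lemma replaces independence. Let $\mathcal F_s=\sigma(X_r:r\le s)$, and fix $T$ as in Theorem 2.

**LEMMA 2.** *There is a random variable $Z\ge0$ with $\|Z\|_2\le C\sqrt{\eta_T}$ such that the following hold for all $s\le2T$, all $B\in\mathcal F_s$ and all meshes $\tau\le T$.*

(a) *If $0\le u\le2T$, then*
$$P(B)\le25\,P(B,\ X_{s+u}-X_s\ge m(u))+E[Z;B].$$

(b) *If $u_1+u_2+u_3=\tau$ with $u_i\ge0$, then $q(\tau)\le m(u_1)+m(u_2)+m(u_3)$.*

(c) *Suppose $n\tau\le2T$. Let $G$ be the event that the $n$ consecutive intervals of length $\tau$ following $s$ have frequency less than $0.08$. Then $P(B\cap G)\le e^{-cn}P(B)+C\eta_\tau^3$.*

PROOF. In (B) and (C), take $Z=0$. Parts (a) and (c) follow from independence. For (b), all three increments are at most their medians with probability at least $1/8$.

Consider (A). For $0<v\le2T$, place $R=\lfloor1/(2v)\rfloor$ consecutive windows of length $v$ in $(1/2,1]$. For a half-line $J$, let $\Phi$ be the proportion of windows whose increments lie in $J$, and let $\pi=P(X_v\in J)$. Negative association gives $\operatorname{Var}\Phi\le1/(4R)\le v$. If $r+v\le1/2$ and $B\in\mathcal F_r$, exchanging $(r,r+v]$ with each window gives

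$$P(B,\ X_{r+v}-X_r\in J)=E[\Phi;B]\ge\pi P(B)-E[\,|\Phi-\pi|;B]. \tag{7}$$

For (a), we may assume $u>0$. Let $b(v)$ be the smallest $0.8$-quantile of $X_v$. Let $\Delta_v=|\Phi-\pi|$ for $J=[b(v),\infty)$, and note that $\pi\ge1/5$. If $0<v<u$, then $P(X_u>b(v)+b(u-v))\le2/5$, so $m(u)\le b(v)+b(u-v)$. Two applications of (7) now give

$$P(B,\ X_{s+u}-X_s\ge m(u))\ge P(B)/25-E[\Delta_v+\Delta_{u-v};B].$$

Average over $v\in(0,u)$. This proves (a) with $Z=50\int_0^{2T}\Delta_v\,dv/v$. Minkowski's inequality gives $\|Z\|_2\le100\sqrt{2T}$.

For (b), two applications of (7) show that all three increments are at most their medians with probability at least $1/8-\frac32\sqrt T\ge0.1$.

For (c), take $v=\tau$ and $J=(-\infty,q(\tau)]$. Exchange the $n$ intervals with $n$ windows chosen at random without replacement. Given a path with $\Phi\ge0.09$, the chosen windows have frequency less than $0.08$ with probability at most $e^{-cn}$. Also $P(\Phi<0.09)\le e^{-c/\tau}\le C\tau^3$. ∎

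For a mesh $\tau\le T/2$, let $k_\tau=T/(2\tau)$. Let $\varphi_\tau$ be the frequency of the $k_\tau$ intervals of length $\tau$ that partition $(0,T/2]$. In both halves of the proof, this initial segment selects a mesh.

PROOF OF (4). Let $\tau^*$ be the largest mesh $\tau\le T/4$ with $\varphi_\tau\ge0.03$. In (A) and (B) it exists almost surely. In (C) we require $\tau^*\ge2$, and set $\tau^*=0$ if there is no such mesh. For $\tau\le T/4$, let $D_\tau=\{\varphi_{2\tau}<0.04\}$ if $k_\tau\ge200$, and let $D_\tau$ be the sure event otherwise. Then $P(D_\tau)\le Ce^{-ck_\tau}$.

Fix a possible positive value $\tau$ of $\tau^*$, and write $k=k_\tau$. Cut $[T,2T)$ into $4k$ cells $[r-\tau/2,r)$, and put

$$a_r=\inf_{r-\tau/2\le s<r}\{h(s)+m(r-s)\}.$$

*Step 1: from a crossing to the end of its cell.* This is the argument for Lévy's maximal inequality. Restrict the crossing times to a finite set. Apply Lemma 2(a), with $u=r-s$, to the disjoint events that $\tau^*=\tau$ and the first crossing is at $s$. Letting the finite set increase gives

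$$P(\mathcal C[T,2T),\ \tau^*=\tau)\le25\sum_rP(X_r>a_r,\ \tau^*=\tau)+E[Z;\tau^*=\tau]. \tag{8}$$

*Step 2: backward by one mesh.* On $\{\tau^*=\tau\}$, at least $0.03k$ of the $k$ initial increments are low. Exchange the $i$th initial interval with $(r-\tau,r]$. This preserves $X_r$ and changes at most one of the increments counted by $\varphi_{2\tau}$. If $k\ge200$ and $\tau^*=\tau$, then $\varphi_{2\tau}<0.03$ before the exchange, so $D_\tau$ holds after it. Thus

$$P(X_r>a_r,\ \tau^*=\tau,\ \text{the $i$th increment is low})\le P(X_r>a_r,\ X_r-X_{r-\tau}\le q(\tau),\ D_\tau).$$

Summing over $i$ gives

$$P(X_r>a_r,\ \tau^*=\tau)\le34\,P(X_{r-\tau}>a_r-q(\tau),\ D_\tau). \tag{9}$$

*Step 3: forward to a prescribed time.* Let $t\in[r-\tau,r-\tau/2)$. Every $s$ in the cell satisfies $t\le s<2t$. By Lemma 2(b),

$$h(s)+m(r-s)-q(\tau)+m(t-r+\tau)\ge h(s)-m(s-t)\ge g(t).$$

Hence $a_r-q(\tau)+m(t-r+\tau)\ge g(t)$. Lemma 2(a) at time $r-\tau$ gives

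$$P(X_{r-\tau}>a_r-q(\tau),\ D_\tau)\le25P(A_t\cap D_\tau)+E[Z;D_\tau]. \tag{10}$$

*Step 4: summation.* Average (10) over $t$, combine it with (8) and (9), and sum over $r$ and $\tau$. The terms containing $Z$ total at most

$$EZ+C\|Z\|_2\sum_\tau k_\tau P(D_\tau)^{1/2}\le C\sqrt{\eta_T}.$$

We obtain

$$P(\mathcal C[T,2T))\le C\int_{[T/2,2T)}\sum_{\tau\le T/4}k_\tau P(A_t\cap D_\tau)\,\frac{dt}t+C\sqrt{\eta_T}. \tag{11}$$

In (C), the event $\tau^*=0$ implies $D_1$. It therefore contributes at most $\sum_{T\le t<2T}P(A_t\cap D_1)$, which is covered by the term $\tau=1$ of (11).

For $k_\tau\ge200$, apply Lemma 1 to $A_t$ and the first $\lfloor t/(2\tau)\rfloor$ intervals of length $2\tau$. Compare the whole family with its first $k_\tau/2$ members. If $D_\tau$ holds and the two frequencies differ by less than $0.01$, then $2\tau$ is deficient at $t$. So

$$P(A_t\cap D_\tau)\le P(A_t,\ K_t\ge k_\tau/2)+4e^{-ck_\tau}p(t).$$

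The $k_\tau$ are distinct powers of $2$, and $K_t\ge1$. The sum in (11) is therefore at most $CE[K_t;A_t]$. ∎

PROOF OF (5). Write $\mathcal C=\mathcal C[T,4T)$ and $Q=P(\mathcal C)+\sqrt{\eta_T}$. For a finite set $S\subset[T,2T)$ and $B\in\mathcal F_{T/2}$, we claim that

$$P\Big(B\cap\bigcup_{t\in S}A_t\Big)\le25P(B\cap\mathcal C)+E[Z;B]. \tag{12}$$

For each $t\in S$, fix a sequence $s_l\in[t,2t)$ along which the infimum defining $g(t)$ is approached. Partition the event on the left by the first $t$ at which $A_t$ occurs, and then by the first $l$ with $X_t>h(s_l)-m(s_l-t)$. Lemma 2(a), applied to each part with $u=s_l-t$, gives (12). In particular $p(t)\le CQ$ on $[T,2T)$.

Let $\tau_*$ be the smallest mesh $\tau\le T/2$ with $\varphi_\tau<0.06$, and let $\tau_*=\infty$ if there is none. By the Borel–Cantelli lemma, there are almost surely only finitely many such meshes. For $t\in[T,2T)$ and $\tau\le T/2$, Lemma 1 gives

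$$P(A_t,\ \tau\text{ is deficient at }t)\le P(A_t,\ \varphi_\tau<0.06)+4e^{-ck_\tau}p(t).$$

Moreover $\lfloor t/\tau\rfloor\le4k_\tau$, and $\sum_\tau k_\tau1\{\varphi_\tau<0.06\}\le2k_{\tau_*}$, where $k_\infty=0$. By (6),

$$E[K_t;A_t]\le CQ+8\sum_{\tau\le T/2}k_\tau P(A_t,\ \tau_*=\tau). \tag{13}$$

Fix $\tau\le T/2$ and $v\in[0,\tau)$. Write $k=k_\tau$ and $t_i=T/2+v+i\tau$. The points $t_i$ in $[T,2T)$ are those with $k\le i<3k$. For these $i$, let

$$B_i=A_{t_i}\cap\{\tau_*=\tau\}\cap\{(t_0,t_1],\ldots,(t_{i-1},t_i]\text{ have frequency less than }0.07\}.$$

Apply Lemma 1 to $A_{t_i}$, comparing these $i$ intervals with the $k$ initial ones. This gives

$$P(A_{t_i},\ \tau_*=\tau)\le P(B_i)+Ce^{-ck}Q. \tag{14}$$

We next show that the $B_i$ overlap little. For $i<l$, let $G$ be the event that the $l-i$ intervals between $t_i$ and $t_l$ have frequency less than $0.08$. Lemma 2(c) bounds $P(B_i\cap G)$. The event $B_l$ is invariant under permutations of the pieces over $(t_0,t_1],\ldots,(t_{l-1},t_l]$, so Lemma 1 bounds $P(B_l\setminus G)$. Together they give

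$$P(B_i\cap B_l)\le P(B_i\cap G)+P(B_l\setminus G)\le4e^{-c(l-i)}\{P(B_i)+P(B_l)\}+C\eta_\tau^3.$$

Put $Y=\sum_i1_{B_i}$. Since $k^2\eta_\tau^3\le\eta_\tau$, we have $EY^2\le C(EY+\eta_\tau)$. Either $EY\le\eta_\tau$, or the inequality $(EY)^2\le P(Y>0)EY^2$ gives $EY\le CP(Y>0)$. In both cases (12) yields

$$\sum_iP(B_i)\le CP(\mathcal C,\ \tau_*=\tau)+CE[Z;\tau_*=\tau]+\eta_\tau.$$

Sum (14) over $i$ and average over $v$. The result is

$$\frac1\tau\int_{[T,2T)}P(A_t,\ \tau_*=\tau)\,dt\le CP(\mathcal C,\ \tau_*=\tau)+CE[Z;\tau_*=\tau]+\eta_\tau+Ck_\tau e^{-ck_\tau}Q.$$

The events $\{\tau_*=\tau\}$ are disjoint, so the right sides sum over $\tau$ to at most $CQ$. Since $k_\tau/t\le1/\tau$, (13) gives (5). ∎

PROOF OF THEOREM 1. Let $\mathcal C_n=\mathcal C[2^n,2^{n+1})$, where $n\to-\infty$ in (A) and $n\to\infty$ otherwise. By Theorem 2, the integral in (2) converges if and only if $\sum P(\mathcal C_n)$ does. If the series converges, the Borel–Cantelli lemma applies.

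For the converse we use a symmetrization argument of the kind that bounds the maximal correlation of partial sums (Dembo, Kagan and Shepp, 2001). Let $l<n$, and cut $(0,2^n]$ into $R=2^{n-l-1}$ intervals of length $2^{l+1}$. Let $V_1,\ldots,V_R$ be the indicator of $\mathcal C_l$ evaluated on the corresponding pieces of the path, each shifted to start at the origin. Each $V_i$ is a limit of increasing functions of increments in its own interval, so distinct $V_i$ have nonpositive covariance. Since $\mathcal C_n$ is invariant under permutations of the pieces,

$$\operatorname{Cov}(1_{\mathcal C_n},1_{\mathcal C_l})=\operatorname{Cov}\Big(1_{\mathcal C_n},\frac1R\sum_iV_i\Big)\le2^{-(n-l-1)/2}\sqrt{P(\mathcal C_n)P(\mathcal C_l)}.$$

Thus every partial sum of $\sum1_{\mathcal C_n}$ has variance at most $C$ times its mean. If the means tend to infinity, Chebyshev's inequality shows that almost surely infinitely many $\mathcal C_n$ occur. ∎

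## 3. The size of the weight.

When the increments are independent, the test can be written with one-dimensional distributions alone. Let $\mu_u$ be the law of $X_u$. Let $\mu_\tau^-$ and $\mu_\tau^+$ be the restrictions of $\mu_\tau$ to $(-\infty,q(\tau)]$ and $(q(\tau),\infty)$. With $j=\lfloor t/\tau\rfloor$, put

$$W_t=\mu_t+\sum_{\tau\le t}j\sum_{i<j/20}\binom ji(\mu_\tau^-)^{*i}*(\mu_\tau^+)^{*(j-i)}*\mu_{t-j\tau}.$$

By (6), the integral in (2) may be replaced by $\int W_t(g(t),\infty)\,dt/t$.

Let $\psi(x)=x\log(e/x)$ on $[0,1]$, and $\psi(x)=1$ for $x>1$. In all three cases, summing $P(K_t\ge k,\ A_t)\le\min\{p(t),Ce^{-ck}\}$ over $k$ gives

$$p(t)\le E[K_t;A_t]\le C\psi(p(t)). \tag{15}$$

It follows that the convergence half of Kolmogorov's test, written in terms of probabilities, holds for all these processes.

**COROLLARY 1.** *Assume* (A), (B) *or* (C), *and let $h$ be Borel.*

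(a) *If $\int P(X_t>h(t))\,dt/t=\infty$, then almost surely $X_t>h(t)$ i.o.*

(b) *If $P(X_t>h(t))\le\pi(t)$ for a monotone function $\pi$ with $\int\psi(\pi(t))\,dt/t<\infty$, then almost surely $X_t\le h(t)$ eventually.*

(c) *If $X_t$ has a continuous distribution function $G_t$ for every $t>0$, then* (3) *holds.*

PROOF. Part (a) follows from $g\le h$ and $K_t\ge1$.

For (b), apply Lemma 2(a) to $B=\{X_t>h(s)-m(s-t)\}$ and take the supremum over $s\in[t,2t)$. This gives

$$p(t)\le25\{\pi(t)+\pi(2t)\}+C\sqrt{\eta_t}.$$

The function $\psi$ is nondecreasing and subadditive, so (15) shows that the integral in (2) converges.

For (c), let $h(t)$ be the largest $x$ with $1-G_t(x)=|\log t|^{-a}$. Then $X_t>h(t)$ exactly when $1-G_t(X_t)<|\log t|^{-a}$. Apply (a) with $a=1$ and (b) with $a>1$. ∎

For a Lévy process, the weight can be read from the Laplace exponent whenever the Chernoff bound is reasonably accurate. Let $\sigma^2$ be the Gaussian coefficient and $\nu$ the Lévy measure.

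**PROPOSITION 1.** *Let $X$ be a Lévy process with $\kappa(\theta)=\log Ee^{\theta X_1}<\infty$ for some $\theta>0$, and suppose that $p=P(X_t>x)>0$. Put*

$$H=t\{\kappa(\theta)-2\kappa(\theta/2)\}=t\Big\{\frac{\sigma^2\theta^2}4+\int(e^{\theta y/2}-1)^2\,\nu(dy)\Big\},\qquad\delta=t\kappa(\theta)-\theta x-\log p.$$

*Then $E[K_t\mid X_t>x]\le C(1+H+\delta)$. If $\delta\le H/200$, then also $E[K_t\mid X_t>x]\ge H/1600$.*

PROOF. Let $P_\theta$ have density $e^{\theta X_t-t\kappa(\theta)}$ on $\mathcal F_t$. For $B\in\mathcal F_t$,

$$P(B\mid X_t>x)\le e^\delta P_\theta(B). \tag{16}$$

Under $P_\theta$ the increments of length $\tau$ are independent, with density $\ell(y)=e^{\theta y-\tau\kappa(\theta)}$ relative to $\mu_\tau$. The Hellinger affinity of the two laws is

$$\rho=\int\sqrt\ell\,d\mu_\tau=e^{-\tau H/(2t)}.$$

Their total variation distance is at most $\sqrt{1-\rho^2}\le\sqrt{H/j}$, where $j=\lfloor t/\tau\rfloor$. If $j\ge10^4H$, an increment is therefore low with $P_\theta$-probability at least $0.09$. Then $\tau$ is deficient with $P_\theta$-probability at most $e^{-cj}$. By (16), $P(K_t\ge k\mid X_t>x)\le Ce^{\delta-ck}$ for $k\ge10^4H$. This proves the upper bound.

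For the lower bound we may assume $H\ge400$, since $K_t\ge1$. Choose a mesh with $H/400<t/\tau\le H/200$. Then $j>H/800$ and $\rho^2\le e^{-200}$. Since $\ell$ is increasing and $P(X_\tau\ge q(\tau))\ge0.9$, we have $\rho\ge0.9\sqrt{\ell(q(\tau))}$. So an increment is low with $P_\theta$-probability at most $\ell(q(\tau))\le2e^{-200}$. It follows that

$$P_\theta(\tau\text{ is not deficient at }t)\le2^j(2e^{-200})^{j/20}\le e^{-9j}.$$

By (16), $K_t\ge j$ with conditional probability at least $1-e^{-5H/800}\ge1/2$. ∎

**COROLLARY 2.** *Let $X$ be a Lévy process without positive jumps, and let $h$ be Borel. As $t\to0$, or as $t\to\infty$, the probability that $X_t>h(t)$ i.o. is $0$ or $1$ according as $\int\psi(p(t))\,dt/t$ converges or diverges.*

PROOF. By (15) and $K_t\ge1$, it suffices to show that $E[K_t\mid X_t>x]\ge c\log(1/p)$ when $p=P(X_t>x)$ is positive and below an absolute constant. We use a tilting argument like that of Jain and Pruitt (1987).

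Let $a_\theta$ and $s_\theta$ be the mean and standard deviation of $X_t$ under $P_\theta$. For $w\ge0$, both $1-e^{-w}-we^{-w}$ and $w^2e^{-w}$ are at most $C(1-e^{-w/2})^2$. The Lévy–Khinchin formula therefore gives

$$\theta a_\theta-t\kappa(\theta)\le CH,\qquad\theta^2s_\theta^2\le CH.$$

Also $P_\theta(|X_t-a_\theta|<2s_\theta)\ge3/4$.

As $\theta\to0$, $P_\theta(X_t>x)\to p<3/4$, so $a_\theta-2s_\theta<x$ for small $\theta$. As $\theta\to\infty$, $a_\theta$ tends to the essential supremum of $X_t$, which exceeds $x$ and is infinite if $\sigma>0$, while $s_\theta\to\sigma\sqrt t$. Hence some $\theta$ satisfies $a_\theta-2s_\theta=x$. For this $\theta$,

$$p\ge\tfrac34\exp\{t\kappa(\theta)-\theta(x+4s_\theta)\}.$$

Thus $\delta\le1+C\sqrt H$ and $\log(1/p)\le C(1+H)$. If $p$ is small enough, $H$ is so large that $\delta\le H/200$. Proposition 1 completes the proof. ∎

**EXAMPLE 1.** For standard Brownian motion, $g(t)=\inf_{t\le s<2t}h(s)$. Put $z(t)=\max\{1,g(t)/\sqrt t\}$. Corollary 2 gives Kolmogorov's integral $\int z(t)e^{-z(t)^2/2}\,dt/t$, for every Borel $h$.

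**EXAMPLE 2.** Let $X$ be a Poisson process of rate one, and let $n\ge4t$ be a large integer. In Proposition 1 take $\theta=\log(n/t)$ and $x$ just below $n$. Then $H=(\sqrt n-\sqrt t)^2$, and Stirling's formula gives $\delta\le2+\frac12\log n$. So $E[K_t\mid X_t\ge n]$ has order $n$, whereas $-\log P(X_t\ge n)$ has order $n\log(n/t)$. Even for an increasing process, the integrand can be far from both bounds in (15).

## 4. Sharp envelopes for the tails of F.

Theorem 1 decides, for given weights and every Borel $h$, whether $F(x)\le h(\alpha_0(x))$ for all sufficiently negative $x$. Finding the constant $\limsup X_t/h(t)$ is easier, because a factor $1+\varepsilon$ may be given away.

Fix infinitely many positive weights with sum one, and put

$$N(x)=\#\{i:w_i>x\},\qquad M(x)=x^{-1}\sum_{w_i\le x}w_i.$$

Part (a) below is in the spirit of Martikainen and Petrov (1977). The alternative in (b) and (c) is the counterpart for priors of one found by Pruitt (1981) for sums of independent variables.

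**THEOREM 3.** *Let $X$ be given by* (1) *with these weights. For positive nondecreasing $h$, write $L(h)=\limsup_{t\to0}X_t/h(t)$.*

(a) *Almost surely $L(h)=\inf\{b>0:\int_0P(X_t>bh(t))\,dt/t<\infty\}$, where $\inf\emptyset=\infty$.*

(b) *If $\limsup_{x\to0}M(x)/N(x)<\infty$, then almost surely $L(h)=0$ or $\infty$ according as $\int_0N(h(t))\,dt$ converges or diverges.*

(c) *If $\limsup_{x\to0}M(x)/N(x)=\infty$, then some positive nondecreasing $h$ has $L(h)=1$ almost surely.*

PROOF. (a) If the integral diverges at $b$, then $L(h)\ge b$ by Corollary 1(a).

Suppose that it converges. Fix $0<\varepsilon<1/2$, and put $b'=b/(1-2\varepsilon)$ and $r=\sqrt{1+\varepsilon}$. Let $t\le u\le r^2t$. Given the set $\{i:U_i\le u\}$, the mean of $X_u-X_t$ is at most $\varepsilon X_u$. Markov's inequality then gives $P(X_u>b'x)\le2P(X_t>bx)$ for $x>0$. Consequently, for $s/r\le t\le s$,

$$P(X_v>b'h(v)\text{ for some }v\in[s,rs])\le P(X_{rs}>b'h(s))\le2P(X_t>bh(t)).$$

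Integrate against $dt/t$ and sum over $s=r^{-n}$. The Borel–Cantelli lemma gives $L(h)\le b'$. Now let $\varepsilon\to0$.

(b) We may assume $h(0+)=0$. Put

$$\Lambda(x)=N(x)+M(x)=\sum_i\min(1,w_i/x).$$

By hypothesis, $\Lambda$ is comparable to $N$ near $0$. For each fixed $b>0$, $\Lambda(bx)$ is comparable to $\Lambda(x)$. Markov's inequality gives $P(X_t>x)\le t\Lambda(x)$.

Hence $X$ crosses $bh$ in $[T,2T]$ with probability at most $2T\Lambda(bh(T))$. If the integral converges, these bounds are summable over dyadic $T\to0$ for every $b>0$, so $L(h)=0$.

If the integral diverges, then for every $b>0$,

$$\sum_iP(w_i>bh(U_i))=\int_0^1N(bh(t))\,dt=\infty.$$

Infinitely many of these independent events occur, and the corresponding $U_i$ tend to $0$. Thus $L(h)=\infty$.

(c) Choose $x_j\downarrow0$ with $M(x_j)\ge j^4N(x_j)$, so rapidly that $t_j=j^2/M(x_j)<1$ and $a_j=j^2x_j$ both decrease strictly to $0$. The probability that a weight greater than $x_j$ contributes to $X_{t_j}$ is at most $j^{-2}$. The contribution of the other weights has mean $a_j$ and variance at most $a_j^2/j^2$. So $X_{t_j}/a_j\to1$ almost surely. Take $h=a_j$ on $(t_{j+1},t_j]$ and $h=a_1$ on $(t_1,1]$. ∎

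**EXAMPLE 3.** The weights of the Dirichlet process with parameter $\alpha$ are the normalized jumps of a gamma process. The law of large numbers for the Poisson process gives $N(x)\sim\alpha(\mathbb R)\log(1/x)$ almost surely. Since

$$M(x)\le\sum_{l\ge0}2^{-l}N(2^{-l-1}x), \tag{17}$$

Theorem 3(b) applies. The test of Doss and Sellke therefore holds for every positive nondecreasing $h$, and dropping convexity produces no sharp upper envelope.

**EXAMPLE 4.** For the Pitman–Yor process with discount $d\in(0,1)$, the quantity $x^dN(x)$ almost surely has a positive finite limit (Pitman and Yor, 1997). By (17), Theorem 3(b) applies, and the test is $\int_0h(t)^{-d}\,dt$. On the other hand, weights proportional to $1/(i\log^2i)$, $i\ge2$, have $M(w_i)/N(w_i)\sim\log i$. That prior has a sharp upper envelope.

**REMARK 1.** Suppose that $h$ is not monotone but is bounded away from $0$ on each interval $[\varepsilon,1]$. Theorem 3 then applies to $h_*(t)=\inf_{t\le s\le1}h(s)$, and the upper limit is the same for $h$ and $h_*$. Indeed, $X_t>bh_*(t)$ implies $X_s\ge X_t>bh(s)$ for some $s\ge t$, and these $s$ tend to $0$ with $t$ because $X_t\to0$.

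**REMARK 2.** We do not claim a closed form for the integrand of (2) in terms of an arbitrary Lévy measure or sequence of weights. In general it is comparable to a series of finite-dimensional probabilities, by (6), and for independent increments to the convolution series $W_t$.

## REFERENCES

ALDOUS, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic.* Springer, New York.

BENJAMINI, I., PEMANTLE, R. and PERES, Y. (1995). Martin capacity for Markov chains. *Ann. Probab.* **23** 1332–1346.

BREIMAN, L. (1968). A delicate law of the iterated logarithm for non-decreasing stable processes. *Ann. Math. Statist.* **39** 1818–1824.

DEMBO, A., KAGAN, A. and SHEPP, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7** 343–350.

DOSS, H. and SELLKE, T. (1982). The tails of probabilities chosen from a Dirichlet prior. *Ann. Statist.* **10** 1302–1305.

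EINMAHL, U. and LI, D. (2005). Some results on two-sided LIL behavior. *Ann. Probab.* **33** 1601–1624.

ERDŐS, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43** 419–436.

EVANS, L. C. and GARIEPY, R. F. (1982). Wiener's criterion for the heat equation. *Arch. Rational Mech. Anal.* **78** 293–314.

FELLER, W. (1946a). The law of the iterated logarithm for identically distributed random variables. *Ann. of Math.* **47** 631–638.

FELLER, W. (1946b). A limit theorem for random variables with infinite moments. *Amer. J. Math.* **68** 257–262.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

FRISTEDT, B. (1967). Sample function behavior of increasing processes with stationary independent increments. *Pacific J. Math.* **21** 21–33.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

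JAIN, N. C. and PRUITT, W. E. (1987). Lower tail probability estimates for subordinators and nondecreasing random walks. *Ann. Probab.* **15** 75–101.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

KALLENBERG, O. (1974). Path properties of processes with independent and interchangeable increments. *Z. Wahrsch. verw. Gebiete* **28** 257–271.

KLASS, M. J. (1976). Toward a universal law of the iterated logarithm, Part I. *Z. Wahrsch. verw. Gebiete* **36** 165–178.

LI, C., LIN, L. and DUNSON, D. B. (2019). On posterior consistency of tail index for Bayesian kernel mixture models. *Bernoulli* **25** 1999–2028.

MARTIKAINEN, A. I. and PETROV, V. V. (1977). On necessary and sufficient conditions for the law of the iterated logarithm. *Theory Probab. Appl.* **22** 16–23.

PETROVSKY, I. (1935). Zur ersten Randwertaufgabe der Wärmeleitungsgleichung. *Compositio Math.* **1** 383–419.

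PITMAN, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory* 245–267. IMS, Hayward.

PITMAN, J. and YOR, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25** 855–900.

PRUITT, W. E. (1981). General one-sided laws of the iterated logarithm. *Ann. Probab.* **9** 1–48.

PRUITT, W. E. (1991). An integral test for subordinators. In *Random Walks, Brownian Motion, and Interacting Particle Systems.* Birkhäuser, Boston.

ROGOZIN, B. A. (1968). Local behavior of processes with independent increments. *Theory Probab. Appl.* **13** 482–486.

SAVOV, M. (2009). Small time two-sided LIL behavior for Lévy processes at zero. *Probab. Theory Related Fields* **144** 79–98.

SPITZER, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.
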